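# Avoiding Undesired Future with Near-Minimal Cost over All Sets of Altered Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *avoiding undesired future (AUF)* problem, a decision-maker alters some variables so that an outcome falls into a desired region with a prescribed probability. Du et al. (NeurIPS 2024) asked for the cheapest such alteration under a quadratic cost. Their convex program finds the values once the set of altered variables is given. However, an alteration removes edges, so each of the $2^n$ sets produces a different system. In this paper, we determine the approximability of the full problem, up to an absolute constant, for monotone linear systems whose costs are measured from the predicted values. We show that one second-order cone program and a deterministic rounding give an alteration that meets the probability constraint and costs at most $(9/2+\epsilon)\rho^2$ times the optimum. Here $\rho$ is the ratio between a sufficient and a necessary shift of the outcomes, and $\rho=1$ without noise. The factor has no other dependence on the graph, the number of variables, or the number of constraints. For every rational $\rho>1$, any factor below $\rho^2$ is NP-hard. If monotonicity or the centering of the cost is dropped, every constant factor is NP-hard.

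## 1 Introduction

A forecast of a bad outcome is most useful when something can still be done about it. Suppose that a model warns a retailer that next month's sales will miss their targets in several regions. The retailer can raise advertising, store traffic, or stock, and each change has a price. Finding a change that prevents the predicted outcome is the problem of avoiding undesired future (AUF) [18], and rehearsal learning [14] approaches it through the influence relations among the variables.

Du et al. [6] introduced costs into this problem. They asked for the alteration of least quadratic cost that succeeds with probability at least $\tau$, and they emphasized that it should be found in polynomial time. For linear Gaussian systems they derived a convex program. The matrices in that program depend on which variables are altered, so it answers *how much* to alter after one has decided *what* to alter.

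The latter decision matters. Suppose that $n-1$ variables feed one mediator, which feeds the outcome, and that all coefficients and cost weights equal one. If every variable is altered, the mediator blocks the others, and a unit shift of the outcome costs $1$. The best single variable also costs $1$. Leaving the mediator alone reduces the cost to $1/(n-1)$. In a general graph, alterations block one another partially, and a set that suits one outcome can obstruct another. With many outcomes the task resembles set cover, where a logarithmic loss is unavoidable.

In this paper, we show that no such loss occurs when the influences are monotone and the costs are centered at the predicted values. Our approach, AUF-SWEEP, charges each variable only for the increase in its squared shift over what its parents already supply. This charge is a lower bound on the true cost for all $2^n$ sets at once, and it is convex in the squared shifts. Minimizing it gives a target for every variable. We then visit the variables in order, and set any variable that falls short of its target to $3/2$ times that target.

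The main contributions are as follows.

1. We give a polynomial-time algorithm that chooses both the set and the values. It meets the probability constraint at cost within $(9/2+\epsilon)\rho^2$ of the optimum. For one constraint, $9/2$ improves to $2$.
2. We prove that every factor below $\rho^2$ is NP-hard. The algorithm is therefore optimal up to an absolute constant for every value of $\rho$.
3. We prove that dropping any one of the structural hypotheses rules out every constant factor. In particular, the problem formulated in [6] has no exact polynomial-time algorithm unless P = NP.

**Organization.** Sec. 2 reviews the model. Sec. 3 presents the formulation, the algorithm, and the theoretical results. Sec. 4 discusses related work, and Sec. 5 concludes. Extensions are in Appendix A and proofs are in Appendix B.

## 2 Preliminaries

We use the linear structural rehearsal model of [14, 6]. In each decision round, a context $\mathbf X=\mathbf x$ is observed, intermediate variables are generated, and then the outcome $\mathbf Y$ occurs. Each variable follows

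$$V_j:=\beta_j^\top \mathrm{PA}_j+\varepsilon_j, \tag{1}$$

where $\mathrm{PA}_j$ denotes its parents. The directional edges form an acyclic graph. Given $\mathbf x$, the noise is Gaussian with covariance $\Sigma$, which may be singular. Bi-directional edges are represented in $\Sigma$.

Let $Z_1,\dots,Z_n$ be the alterable variables in topological order. An *alteration* $\xi$ consists of a set $S\subseteq[n]$ and real values $(z_j)_{j\in S}$. The operation $Rh(\xi)$ replaces the equation of each $Z_j$, $j\in S$, by $Z_j:=z_j$. We write $m_j$ for the mean of $Z_j$ given $\mathbf x$ when nothing is altered.

We fix one round and omit its index. Inequalities between vectors or matrices are entrywise, $a_+=\max(a,0)$, and $\Phi$ is the standard normal distribution function. Inputs to algorithms are rational.

## 3 The proposed approach

Sec. 3.1 formulates the problem, Sec. 3.2 develops the algorithm, and Sec. 3.3 states the guarantees and the lower bounds.

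### 3.1 Formulation

Let the desired region be $\mathcal S=\{\mathbf y: M\mathbf y\ge d\}$, where $M$ has $s$ rows, and let $\tau\in[1/2,1)$. Given weights $w_j>0$ and datum points $z_j^0$, the problem of [6] is

$$\mathrm{OPT}=\inf_{\xi}\Big\{\mathrm{cost}(\xi):\ \mathbb P(\mathbf Y\in\mathcal S\mid \mathbf x,Rh(\xi))\ge\tau\Big\},\qquad \mathrm{cost}(\xi)=\sum_{j\in S}w_j(z_j-z_j^0)^2. \tag{2}$$

The infimum ranges over both the set and the values. We call $\xi$ *successful* if it meets the probability constraint.

Let $B_{ji}$ be the effect of $Z_i$ on $Z_j$, summed over the directed paths with no alterable interior vertex. Define $C_{ki}$ in the same way for the effect of $Z_i$ on $(M\mathbf Y)_k$. The matrix $B$ is strictly lower triangular. Under $\xi$, the mean of $Z_j$ moves by $u_j=u_j(\xi)$, where

$$u_j=z_j-m_j\quad(j\in S),\qquad u_j=(Bu)_j\quad(j\notin S). \tag{3}$$

The mean of $M\mathbf Y$ moves by $Cu$.

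**Definition 3.1.** An instance is *monotone* if $B\ge0$ and $C\ge0$. It is *centered* if $z_j^0=m_j$ for all $j$.

The signs of variables may be flipped before monotonicity is checked. Centering means that one pays for moving a variable away from its predicted value. Neither condition restricts the shape or depth of the graph.

An alteration also blocks noise, so the shift needed for success depends on $S$. We measure this dependence by one number.

**Definition 3.2.** Let $\rho\ge1$. A vector $h\ge0$ is a *$\rho$-tight margin* if, for every alteration $\xi$:

- (i) if $Cu(\xi)\ge h$, then $\xi$ is successful;
- (ii) if $\xi$ is successful, then $(Cu(\xi))_k\ge h_k/\rho$ for every $k$ with $h_k>0$.

Let $g=d-\mathbb E[M\mathbf Y\mid\mathbf x]$ be the predicted shortfall. Let $\sigma_k^-$ and $\sigma_k^+$ be lower and upper bounds on the standard deviation of $(M\mathbf Y)_k$ over all alterations.

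**Proposition 3.3.** *Put*

$$L_k=g_k+\Phi^{-1}(\tau)\,\sigma_k^-,\qquad U_k=g_k+\Phi^{-1}\!\big(1-\tfrac{1-\tau}{s}\big)\,\sigma_k^+.$$

*Then $h=U_+$ satisfies (i). It is $\rho$-tight whenever $U_k\le\rho L_k$ for all $k$ with $U_k>0$. If $M$, $\Sigma$, and all coefficients in Eq. (1) are nonnegative, one may take $\sigma_k^+$ and $\sigma_k^-$ to be the standard deviations for $S=\emptyset$ and $S=[n]$, respectively.*

For example, $\rho=1$ without noise, and $\rho\le2$ when each predicted shortfall is at least the noise allowance in $U_k$. For one constraint with $g\ge0$ and $\sigma^->0$, one may take $\rho=\sigma^+/\sigma^-$.

From now on, the margin $h$ is part of the input. If $h=0$, no alteration is needed. If $h_k>0$ and row $k$ of $C$ vanishes, no alteration succeeds. We exclude these two cases.

### 3.2 The AUF-SWEEP algorithm

The algorithm has two components, a convex relaxation and a rounding step. Throughout this subsection the instance is monotone and centered.

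#### 3.2.1 A convex relaxation over all sets

An altered variable costs $w_ju_j^2$, and an unaltered one has $u_j=(Bu)_j$. In both cases its cost is at least $w_j(u_j^2-(Bu)_j^2)_+$. This leads to the program

$$R^\star=\min\{R(v):\ v\ge0,\ Cv\ge h\},\qquad R(v)=\sum_{j=1}^n w_j\big(v_j^2-(Bv)_j^2\big)_+. \tag{4}$$

The function $R$ is not convex in $v$. With $y_j=v_j^2$, however, $(Bv)_j^2=\sum_{i,l}B_{ji}B_{jl}\sqrt{y_iy_l}$ is concave in $y$. Hence Eq. (4) is equivalent to the second-order cone program

$$\min\sum_jw_jr_j\quad\text{s.t.}\quad r_j\ge y_j-\sum_{i,l}B_{ji}B_{jl}x_{il},\quad x_{il}^2\le y_iy_l,\quad q_i^2\le y_i,\quad Cq\ge h, \tag{5}$$

where the variables $r,y,x,q$ are nonnegative.

Define the cone $\mathcal K=\{v\ge0: v\ge Bv\}$ and the bilinear form

$$Q(v,u)=\sum_jw_j\big(v_ju_j-(Bv)_j(Bu)_j\big),\qquad Q(v)=Q(v,v).$$

On $\mathcal K$ we have $R=Q$.

**Lemma 3.4.** *If $h$ is $\rho$-tight, then $R^\star\le\rho^2\,\mathrm{OPT}$. Moreover, any feasible point $v$ of Eq. (4) can be converted in one pass into a feasible point $v'\in\mathcal K$ with $Q(v')\le R(v)$.*

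#### 3.2.2 Rounding by a sweep

A point $v\in\mathcal K$ may exceed $Bv$ slightly at many variables, and altering all of them can cost far more than $Q(v)$. We instead treat $v$ as a vector of targets. Whenever we alter a variable, we overshoot its target, so that the surplus carries later variables over theirs.

**Algorithm 1** Sweep

**Input:** targets $v\in\mathcal K$

For $j=1,\dots,n$:

1. If $(Bu)_j\ge v_j$, leave $Z_j$ unaltered and set $u_j=(Bu)_j$.
2. Otherwise, alter $Z_j$ to $m_j+\frac32v_j$ and set $u_j=\frac32v_j$.

**Output:** the alteration $\xi$ and its shift $u=u(\xi)$

Call $j$ *idle* for $v$ if $v_j=(Bv)_j$. The next lemma is the main step of the analysis.

**Lemma 3.5.** *Let $v\in\mathcal K$, let $(\xi,u)$ be the output of Algorithm 1, and put $\delta=\frac32v-u$. Then:*

- *(a) $v\le u\le\frac32v$, and so $0\le\delta\le v/2$;*
- *(b) $\delta_j=(B\delta)_j$ for every idle $j$;*
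- *(c) $\mathrm{cost}(\xi)\le\frac92\big(Q(v)-Q(v,\delta)\big)$;*
- *(d) $Q(\delta)\le Q(v)$.*

Suppose that $v\in\mathcal K$ minimizes Eq. (4) exactly. By (a), $Cu\ge Cv\ge h$, so all constraints hold simultaneously. By (a) and (b), $v+\gamma\delta$ is feasible and lies in $\mathcal K$ for small $\gamma>0$. Optimality then forces $Q(v,\delta)\ge0$, and (c) gives $\mathrm{cost}(\xi)\le\frac92R^\star$. In other words, an expensive sweep would exhibit a better solution of the relaxation.

#### 3.2.3 AUF-SWEEP

A solver returns only an approximate minimizer. We therefore follow the direction $\delta$ whenever the sweep is too expensive.

**Algorithm 2** AUF-SWEEP

**Input:** $B,C,w,m,h$, and $\epsilon\in(0,1)$

1. Using Eq. (5) and Lemma 3.4, find $v\in\mathcal K$ with $Cv\ge h$ and $Q(v)\le(1+\epsilon^2/2)R^\star$.
2. Run Algorithm 1 on $v$ to obtain $(\xi,u)$.
3. If $\mathrm{cost}(\xi)\le\frac92(1+\epsilon)Q(v)$, stop.
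4. Put $\delta=\frac32v-u$, and let $\gamma$ be the largest number in $[0,\epsilon]$ with $v+\gamma\delta\in\mathcal K$. Replace $v$ by $v+\gamma\delta$ and go to step 2.

**Output:** the alteration $\xi$

### 3.3 Theoretical results

We begin with the guarantee for the algorithm.

**Theorem 3.6.** *On a monotone centered instance with a $\rho$-tight margin, Algorithm 2 stops after at most $n+1$ sweeps. It can be implemented in time polynomial in the input size and $\log(1/\epsilon)$. Its output satisfies*

$$\mathbb P(\mathbf Y\in\mathcal S\mid\mathbf x,Rh(\xi))\ge\tau,\qquad \mathrm{cost}(\xi)\le\tfrac92(1+\epsilon)^2\rho^2\,\mathrm{OPT}.$$

The algorithm makes no attempt to choose a set that blocks noise, and this is the source of the factor $\rho^2$. The next theorem shows that the factor cannot be avoided.

**Theorem 3.7.** *Fix $\tau\in[1/2,1)$, a rational $\rho>1$, and $\alpha<\rho^2$. It is NP-hard to approximate $\mathrm{OPT}$ within factor $\alpha$ on monotone centered instances given with a $\rho$-tight margin. This holds even with independent noise.*

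Thus, unless P = NP, the threshold of polynomial-time approximation lies between $\rho^2$ and $\frac92\rho^2$. For one constraint, a different rounding improves the constant.

**Proposition 3.8.** *In the setting of Thm. 3.6 with $s=1$, a successful alteration of cost at most $2(1+\epsilon)\rho^2\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

In a non-stationary environment, the coefficients of the current round are only estimated. Given the predicted means $m$ and a valid margin, lower estimates of the coefficients are enough for a guarantee under the true parameters.

**Corollary 3.9.** *Let the true instance be monotone and centered, with a $\rho$-tight margin. Suppose that no directed path contains more than $\ell$ alterable variables. Run Algorithm 2 with nonnegative estimates satisfying $\hat B\le B\le\lambda\hat B$ and $\hat C\le C\le\lambda\hat C$, where $\lambda\ge1$. Its output is successful in the true system and costs at most $\frac92(1+\epsilon)^2\rho^2\lambda^{2\ell}\,\mathrm{OPT}$.*

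Finally, a constant loss remains at $\rho=1$, and each hypothesis in Def. 3.1 is needed.

**Proposition 3.10.** *Fix $\epsilon\in(0,1)$. Even without noise, it is NP-hard to approximate $\mathrm{OPT}$ within the following factors:*

- *(a) some constant larger than $1$, on monotone centered instances;*
- *(b) $(1-\epsilon)\ln s$, on monotone instances with arbitrary datum points;*
- *(c) $2^n$, on centered instances with $B\ge0$ and arbitrary $C$;*
- *(d) $2^{n^{1-\epsilon}}$, on centered instances with $s=1$, $C\ge0$, and arbitrary $B$.*

## 4 Related work

**Rehearsal learning.** The framework is due to Zhou [18] and Qin et al. [14], and Eq. (2) is due to Du et al. [6]. Later studies treat nonlinear mechanisms [15], replace the graph by an order [16], or estimate success probabilities non-parametrically [7]. To our knowledge, none gives a polynomial-time approximation guarantee for the minimal cost over all altered sets.

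**Causality.** Graphical criteria can discard dominated intervention sets [13, 1], but exponentially many sets may remain. Causal algorithmic recourse [11] also minimizes a cost over intervention sets and values, and Appendix A.3 applies our results to it.

**Assortment optimization.** The closest algorithmic results concern the Markov chain choice model, where an offered product absorbs a customer much as an altered variable blocks a path. Désir et al. [3] and Udwani [17] use threshold rules to obtain nearly half of the optimal revenue under cardinality and budget constraints, respectively. Our sweep shares the idea of a threshold pass in a suitable order. Those results concern a single objective. Doubling a half-optimal shift would quadruple a quadratic cost, and the usual repetition argument for $s$ requirements loses a further factor of order $\log s$. The relaxation in Eq. (4) gives the factor $2$ for one requirement and removes the logarithm for many.

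**Other related topics.** Squaring the variables is a known way to convexify quadratic programs with nonpositive off-diagonal coefficients [12]. The form $Q$ is a weighted analogue of the Martin energy, which Benjamini et al. [2] compare with hitting probabilities within a factor of two. The new ingredients here are the use of this form to relax the choice of altered variables, and Lemma 3.5. Thm. 3.7 rests on the hardness theorem of Dinur et al. [4].

## 5 Conclusion

We have studied the minimal-cost AUF problem with the choice of altered variables included. For monotone systems with centered costs, its approximation threshold is $\Theta(\rho^2)$ unless P = NP, and one convex program suffices to attain this order. Dropping monotonicity or centering rules out any constant factor.

The results are theoretical, and they take the coefficients or their estimates as given. The exact constant between $1$ and $9/2$ remains open. The proof of Thm. 3.7 uses many constraints, so the best dependence on $\rho$ for a single constraint is also open.

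## A Discussion

### A.1 Other datum points

For arbitrary datum points, put $\Delta^2=\sum_jw_j(z_j^0-m_j)^2$. By the triangle inequality, the square roots of the true and centered costs of any alteration differ by at most $\Delta$. Running Algorithm 2 with the centered cost therefore gives a successful alteration with

$$\sqrt{\mathrm{cost}(\xi)}\le\tfrac{3}{\sqrt2}(1+\epsilon)\rho\,\big(\sqrt{\mathrm{OPT}}+\Delta\big)+\Delta.$$

By Prop. 3.10(b), the terms in $\Delta$ cannot be removed in polynomial time unless P = NP.

### A.2 Other exponents

Consider the cost $\sum_{j\in S}w_j|z_j-m_j|^p$ with $p>1$. Replace the squares in Eq. (4) by $p$-th powers, and call the optimum $R_p^\star$. This program is convex in $(v_j^p)_j$.

Run the sweep from an exact minimizer $v\in\mathcal K$, with $H=1+1/p$ in place of $3/2$. For each $j$ write $a=v_j$, $b=(Bv)_j$, and $c=(Bu)_j$. Optimality in the direction $Hv-u$ gives

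$$\sum_jw_j(a^{p-1}u_j-b^{p-1}c)\le HR_p^\star.$$

By Young's inequality $pab^{p-1}\le a^p+(p-1)b^p$, the quantity

$$p(a^{p-1}u_j-b^{p-1}c)-(p-1)(a^p-b^p)$$

is nonnegative, and it is at least $a^p$ if $j$ is altered. Summing gives $\sum_{j\in S}w_jv_j^p\le2R_p^\star$. The cost is therefore at most $2H^pR_p^\star<2eR_p^\star$, for every $p>1$.

### A.3 Algorithmic recourse

In a known linear causal model with additive noise, the counterfactual change of an individual's features obeys Eq. (3), with $m$ equal to the factual features. No randomness remains, so $\rho=1$. If the instance is monotone and the cost is a weighted Euclidean norm of the imposed changes, our results give recourse within factor $\sqrt2+\epsilon$ for one linear classifier. For any number of linear acceptance conditions the factor is $3/\sqrt2+\epsilon$.

## B Proofs

### B.1 Proof for Proposition 3.3

Under $\xi$, the variable $(M\mathbf Y-d)_k$ is Gaussian with mean $(Cu)_k-g_k$ and standard deviation in $[\sigma_k^-,\sigma_k^+]$. Both quantiles in the statement are nonnegative.

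If $(Cu)_k\ge U_k$, constraint $k$ fails with probability at most $(1-\tau)/s$. A union bound gives (i). If $\xi$ is successful, each constraint holds with probability at least $\tau$, so $(Cu)_k\ge L_k$. This gives (ii).

Under the sign assumptions, the coefficient of each noise variable in $(M\mathbf Y)_k$ is a sum of nonnegative path products. Enlarging $S$ only removes terms from this sum. Since $\Sigma\ge0$ entrywise, the variance is nonincreasing in $S$. □

### B.2 Proof for Lemma 3.4

Let $\xi$ be successful. Raise each altered value $z_j$ to $\max(z_j,m_j)$, and let $u'$ be the new shift. The cost does not increase. Since $B\ge0$, induction on Eq. (3) gives $u'\ge0$ and $u'\ge u(\xi)$.

By (ii) and $C\ge0$, the vector $\rho u'$ is feasible for Eq. (4). Unaltered variables contribute nothing to $R(\rho u')$, and an altered variable contributes at most $\rho^2w_j(u_j')^2$. Thus $R^\star\le\rho^2\mathrm{cost}(\xi)$.

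For the second claim, define $v'_j=\max\{v_j,(Bv')_j\}$ for $j=1,\dots,n$. Then $v'\in\mathcal K$ and $v'\ge v$, so $v'$ is feasible. The $j$-th term of $Q(v')$ is either zero or equal to $w_j(v_j^2-(Bv')_j^2)$. The latter is at most $w_j(v_j^2-(Bv)_j^2)$. □

### B.3 Proof for Lemma 3.5

**(a)** The rule ensures $u_j\ge v_j$. The upper bound is immediate for an altered variable. For an unaltered one, induction gives $u_j=(Bu)_j\le\frac32(Bv)_j\le\frac32v_j$.

**(b)** If $j$ is idle, then $(Bu)_j\ge(Bv)_j=v_j$, so $j$ is unaltered. Both $v_j=(Bv)_j$ and $u_j=(Bu)_j$ hold, and hence $\delta_j=(B\delta)_j$.

**(c)** Fix $j$, and write $a=v_j$, $b=(Bv)_j$, and $c=(Bu)_j$. Then $0\le b\le a$. Put

$$T_j=2(au_j-bc)-(a^2-b^2).$$

If $j$ is unaltered, then $u_j=c\ge a$, and

$$T_j\ge2a(a-b)-(a^2-b^2)=(a-b)^2\ge0.$$

If $j$ is altered, then $u_j=\frac32a$ and $c<a$, and

$$T_j\ge3a^2-2ab-(a^2-b^2)=a^2+(a-b)^2\ge a^2.$$

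Therefore

$$\sum_{j\in S}w_jv_j^2\le\sum_jw_jT_j=2Q(v,u)-Q(v)=2Q(v)-2Q(v,\delta).$$

The cost of $\xi$ is $\frac94$ times the left-hand side.

**(d)** Both cases of the rule give $u_j\ge(Bu)_j$, so $\delta_j-(B\delta)_j\le\frac32(a-b)$. By (a), $0\le\delta_j+(B\delta)_j\le\frac12(a+b)$. Hence $\delta_j^2-(B\delta)_j^2\le\frac34(a^2-b^2)$. Multiply by $w_j$ and sum. □

### B.4 Proof for Theorem 3.6

For $v\in\mathcal K$, let $\mu=v-Bv\ge0$ be its vector of increments. Then

$$v=(I-B)^{-1}\mu,\qquad (I-B)^{-1}\ge0,\qquad Q(v)\ge\sum_jw_j\mu_j^2. \tag{6}$$

Together with Lemma 3.4 and $h\ne0$, this shows that the minimum in Eq. (4) is attained and that $R^\star>0$.

**Termination.** We show that the algorithm maintains

$$v\in\mathcal K,\qquad Cv\ge h,\qquad Q(v)\le(1+\epsilon^2)R^\star. \tag{7}$$

This holds after step 1. Suppose that the test in step 3 fails. Lemma 3.5(c) then gives $Q(v,\delta)<-\epsilon Q(v)$. By Lemma 3.5(d), for $0\le\gamma\le\epsilon$,

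$$Q(v+\gamma\delta)\le(1-2\gamma\epsilon+\gamma^2)Q(v)\le(1-\gamma\epsilon)Q(v).$$

Since $\delta\ge0$, step 4 preserves Eq. (7).

If step 4 chose $\gamma=\epsilon$, it would produce a feasible point of value at most $(1-\epsilon^2)(1+\epsilon^2)R^\star<R^\star$, which is impossible. Hence $\gamma<\epsilon$, and some increment decreases to zero at this step. By Lemma 3.5(b), the increments of idle variables stay at zero throughout the step. So the number of idle variables strictly increases, and step 4 is executed at most $n$ times.

**Guarantee.** At termination, Lemma 3.5(a) gives $Cu\ge Cv\ge h$, so $\xi$ is successful. By the stopping rule, Eq. (7), and Lemma 3.4,

$$\mathrm{cost}(\xi)\le\tfrac92(1+\epsilon)(1+\epsilon^2)R^\star\le\tfrac92(1+\epsilon)^2\rho^2\,\mathrm{OPT}.$$

**Running time.** Let $P$ denote a sufficiently large polynomial in the input size. A large multiple of the all-ones vector is feasible, so Eq. (6) gives $2^{-P}\le R^\star\le2^P$. It also shows that every point satisfying Eq. (7) has entries at most $2^P$.

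We may thus restrict Eq. (5) to a box of exponential side length, within which the feasible set contains a ball of at least inverse-exponential radius. The ellipsoid method [9] finds a feasible point with additive error $2^{-L}$ in time polynomial in $P$ and $L$. Rounding $\sqrt{y_j}$ upward and applying Lemma 3.4 implements step 1.

After each execution of step 4, round the increments upward to multiples of $2^{-L}$. By Eq. (6), this preserves feasibility, membership in $\mathcal K$, and the idle variables. For $L$ polynomial in $P$ and $\log(1/\epsilon)$, the at most $n$ roundings increase $Q$ by at most $\epsilon^2R^\star/2$ in total. So Eq. (7) still holds, and all numbers have polynomial length. □

### B.5 Proof for Theorem 3.7

We use the following result.

**Lemma B.1** (Dinur et al. [4]). *For every $\eta>0$ there is an integer $K$ for which the following is NP-hard. Given a $K$-uniform hypergraph with nonnegative vertex weights $p_a$ summing to one, distinguish the case that some vertex cover has weight at most $\eta$ from the case that every vertex cover has weight at least $1-\eta$.*

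Fix a small rational $\eta>0$, take the corresponding $K$, and put $\theta=(\rho-1)/(1+\eta)$.

**Noise.** Let $E_1,\dots,E_{2N}$ be independent non-alterable variables with law $\mathcal N(0,\sigma_N^2)$, where $\sigma_N^2$ is rational and $2\sigma_N^2\ln N\to1$. Consider the event

$$\mathcal G=\Big\{\max_i|E_i|\le1+\eta\quad\text{and}\quad K\sum_i|E_i|\le(\rho-1)\frac{\eta N}{\rho}\Big\}.$$

The maximum of $N$ standard normal variables is $(1+o(1))\sqrt{2\ln N}$ in probability, and $\mathbb E|E_i|\to0$. We can therefore fix a constant $N$, depending only on $\eta,\rho,\tau$, such that

$$\mathbb P(\mathcal G)\ge\tau,\qquad \mathbb P\Big(\min_{i\le N}E_i\le-(1-\eta)\Big)>1-\tau. \tag{8}$$

There is no other noise.

**Instance.** There is an alterable variable $Z_0$ with natural value $0$ and weight $1$. For each $i\in[2N]$ and each vertex $a$, there is an alterable *gate*

$$G_{i,a}:=\eta Z_0+E_i$$

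with weight $W=(2K\rho^2/\eta)^2$. The gates with index $i$ form copy $i$ of the hypergraph. All natural means and datum points are zero.

The outcomes are the left-hand sides of the following constraints:

$$Z_0+\theta\sum_ap_aG_{i,a}\ge1\qquad(i\in[2N]), \tag{9}$$

$$\sum_{i\in I}\sum_{a\in e_i}G_{i,a}\ge\frac{\eta N}{\rho}. \tag{10}$$

Eq. (10) is imposed for every $I\subseteq[2N]$ of size $N$ and every choice of hyperedges $(e_i)_{i\in I}$. Since $N$ is constant, the instance has polynomial size. It is monotone and centered.

**Margin.** Let $d$ be the vector of right-hand sides, and take $h=\rho d$. Whichever variables are altered, on $\mathcal G$ the noise in Eq. (9) is at least $-\theta(1+\eta)=-(\rho-1)$. The noise in Eq. (10) is at least $-K\sum_i|E_i|$. So on $\mathcal G$ the noise in each row $k$ is at least $-(\rho-1)d_k$, which proves (i).

Since $\tau\ge1/2$, success requires each row to have mean at least $d_k=h_k/\rho$. This proves (ii).

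**A light cover exists.** In each copy, alter the gates outside the cover to $0$, which is free. Alter $Z_0$ to $z=1+(\rho-1)\eta$.

On $\mathcal G$, the left-hand side of Eq. (9) is at least $z-\theta\eta(1+\eta)=1$. Every hyperedge contains an unaltered gate, so the left-hand side of Eq. (10) has mean at least $\eta N$. Hence Eq. (10) also holds on $\mathcal G$. Thus

$$\mathrm{OPT}\le\big(1+(\rho-1)\eta\big)^2. \tag{11}$$

**Every cover is heavy.** Consider a successful alteration of cost at most $\rho^2$, and let $z$ be the value of $Z_0$. Then $|z|\le\rho$, and every altered gate has absolute value at most $\rho/\sqrt W=\eta/(2K\rho)$.

Suppose that $N$ copies each contained a hyperedge with all its gates altered. The corresponding left-hand side of Eq. (10) would be at most $\eta N/(2\rho)$ with certainty, contradicting success. So in at least $N$ copies the unaltered gates form a vertex cover, which has weight at least $1-\eta$.

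These copies are determined before the noise is drawn. By Eq. (8), with probability greater than $1-\tau$, one of them has $E_i\le-(1-\eta)$. This event must intersect the event of success. On the intersection, Eq. (9) for that copy gives

$$1\le z+\theta\eta\rho-\theta(1-\eta)^2.$$

Consequently, for small $\eta$,

$$\mathrm{OPT}\ge\min\Big\{\rho^2,\ \big(1+\theta(1-\eta)^2-\theta\eta\rho\big)^2\Big\}. \tag{12}$$

As $\eta\to0$, the bound in Eq. (11) tends to $1$ and the bound in Eq. (12) tends to $\rho^2$. Choose $\eta$ so that their ratio exceeds $\alpha$, and apply Lemma B.1. □

### B.6 Proof for Proposition 3.8

Take $v$ from step 1 of Algorithm 2, and put $b=Bv$. Independently for each $j$ with $v_j>0$, alter $Z_j$ to $m_j+v_j+b_j$ with probability $1-b_j/v_j$. Leave the other variables unaltered.

We claim that $\mathbb Eu=v$. The decision at $j$ is independent of $(Bu)_j$, so for $v_j>0$ induction gives

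$$\mathbb Eu_j=\frac{v_j-b_j}{v_j}(v_j+b_j)+\frac{b_j}{v_j}\,b_j=v_j.$$

If $v_j=0$, then $\mathbb Eu_j=b_j=0$. Since $b_j\le v_j$, we also have

$$\mathbb E\,\mathrm{cost}=\sum_{j:\,v_j>0}w_j(v_j^2-b_j^2)\frac{v_j+b_j}{v_j}\le2Q(v).$$

Put $r=Cu/h$, so that $\mathbb Er\ge1$. Then $\mathbb E[\mathrm{cost}-4Q(v)r]\le-2Q(v)$. The same recursion computes this expectation after any of the decisions have been fixed. Fixing them one at a time without increasing it yields an alteration with

$$0\le\mathrm{cost}\le2Q(v)(2r-1)\le2Q(v)r^2.$$

In particular $r\ge1/2$. Divide all imposed shifts by $r$. The new alteration has $Cu=h$, so it is successful. Its cost is at most $2Q(v)\le2(1+\epsilon)\rho^2\,\mathrm{OPT}$. □

### B.7 Proof for Corollary 3.9

Consider an alteration with nonnegative imposed shifts. Let $u$ and $\hat u$ be the solutions of Eq. (3) for $B$ and $\hat B$. Each entry of $Cu$ is a sum over paths, and each term is an imposed shift times a product of at most $\ell$ entries of $B$ and $C$. Therefore

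$$\hat C\hat u\le Cu\le\lambda^\ell\hat C\hat u.$$

By the second inequality, the proof of Lemma 3.4 bounds the optimum of the estimated relaxation by $\rho^2\lambda^{2\ell}\mathrm{OPT}$. The proof of Thm. 3.6 then gives the cost bound and $\hat C\hat u\ge h$. By the first inequality, $Cu\ge h$, so the output is successful in the true system. □

### B.8 Proof for Proposition 3.10

In all four constructions there is no noise, and all natural values are zero.

**(a)** It is NP-hard to distinguish $N$-vertex graphs with a vertex cover of size at most $0.76N$ from those in which every cover has size at least $0.87N$ [10]. Take $Z_0$ with weight $50N$, and $Z_a:=Z_0$ with weight $1$ for each vertex $a$. Require $Z_0\ge1$, and $Z_a+Z_b\ge2.02$ for each edge $\{a,b\}$.

Given a cover of size $k$, set $Z_0=1$ and set the cover to $1.02$. This costs $50N+1.02^2k$, which is below $50.8N$ in the first case.

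Conversely, consider a successful alteration. If $Z_0\ge1.01$, it costs at least $51N$. Otherwise, every edge has an endpoint of value at least $1.01$, and this endpoint must be altered. In the second case the cost is therefore at least $50.87N$.

**(b)** For every $\epsilon'>0$, set cover on $s$ elements is NP-hard to approximate within $(1-\epsilon')\ln s$ [5]. Take one parentless variable $Z_j$ per set, with weight $1$ and datum point $-1$. For each element $a$, require $\sum_{j\ni a}Z_j\ge\eta$.

A cover of size $k$ gives cost $(1+\eta)^2k$. Conversely, the positive variables of a successful alteration form a cover, and each costs more than $1$. Take $\eta$ and $\epsilon'$ small.

**(c)** Exact cover is NP-complete [8]. Take $Z_0$ with weight $1$, and $Z_j:=Z_0$ with weight $W$ for each set. Require $Z_0$ and each sum $\sum_{j\ni a}Z_j$ to lie in $[3/4,5/4]$.

Given an exact cover, set $Z_0=1$ and alter the variables outside the cover to $0$. This costs $1$.

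If there is no exact cover, some element lies in zero or at least two unaltered sets. The altered variables in its sum must then total at least $1/4$ in absolute value, which costs at least $W/(16n^2)$. Take $W>16n^22^n$.

**(d)** Computing the maximum cut size $\nu$ of a graph $(V,E)$ is NP-hard [8]. Build a block with a non-alterable input $I$ and the following alterable variables:

- $U_a:=I$ for each vertex $a$;
- $A_{ab}:=U_a-U_b$ for both orientations of each edge.

The output of the block is $\sum A_{ab}$.

Suppose that all altered variables of the block are set to $0$. Let $x_a=1$ if $U_a$ is unaltered, and $x_a=0$ otherwise. The block multiplies its input by the sum of $x_a-x_b$ over the unaltered $A_{ab}$. This sum has absolute value at most $\nu$. It equals $\nu$ if $x$ is a maximum cut and only the positive terms are kept.

Connect $L$ blocks in series. Feed the first from a variable $Z_0$ of weight $1$, and require the last output to be at least $1$. There are $n=1+L(|V|+2|E|)$ alterable variables. Give all of them except $Z_0$ the weight $W=4n^2(4|E|)^{2L}$.

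The choice above shows $\mathrm{OPT}\le\nu^{-2L}\le1$. Each variable has an effect of absolute value at most $(4|E|)^L$ on the last output. So in an alteration of cost at most $1$, the values imposed inside the blocks contribute at most $1/2$ in total. The rest must come from $Z_0$, whose effect is at most $\nu^L$ in absolute value. Hence

$$\tfrac14\nu^{-2L}\le\mathrm{OPT}\le\nu^{-2L}.$$

For $2\le k\le|E|$, the cases $\nu\ge k$ and $\nu\le k-1$ are thus separated by a factor of at least $\frac14e^{2L/|E|}$. This exceeds $2^{n^{1-\epsilon}}$ when $L$ is a sufficiently large polynomial in the size of the graph. □
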